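# Sharp Bounds on the Regret of Contextual Pricing with an Arbitrary Population of Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual dynamic pricing in which each buyer has a linear valuation, the coefficient vector is drawn from an unknown distribution in dimension $d$, and the seller observes only whether a sale takes place. Existing guarantees for this model require the distribution to have few atoms, or to be random only in the intercept. We assume nothing beyond bounded support and show that the minimax regret over $T$ rounds is $d^{1/4}T^{3/4}$, up to logarithmic factors, for every $d\ge 2$. First, we prove a regret bound for mixtures of one-sided Lipschitz reward functions. It applies to adaptively chosen contexts, to non-linear valuations and to misspecified models. Next, we prove a matching lower bound using ridge functions with vanishing moments. This bound holds even when the contexts are known in advance and the population has a bounded density.

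## 1 Introduction

### 1.1 Preliminaries

Contextual pricing is a basic model of learning from censored feedback. A seller offers a sequence of items, each described by a context $u\in\mathcal U$. A buyer of type $\theta\in\Theta$ values such an item at $v(u,\theta)$. The function $v$ is known to the seller, but the distribution $D$ of types in the population is not.

In each round $t=1,\dots,T$ a context $u_t$ is revealed, which may depend arbitrarily on the past. The seller posts a price $p_t\in[0,1]$. A fresh type $\theta_t\sim D$ is drawn, and the seller observes only whether $v(u_t,\theta_t)\ge p_t$. The demand function and the regret are
$$
S_D(u,p)=\mathbb P_{\theta\sim D}\big(v(u,\theta)\ge p\big),\qquad
R_T=\mathbb E\sum_{t=1}^T\Big(\sup_{p\in[0,1]}p\,S_D(u_t,p)-p_tS_D(u_t,p_t)\Big).
\tag{1.1}
$$
Thus the benchmark knows $D$ and posts the best price for each context.

We are mainly interested in the *linear model*
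$$
\Theta=[-1,1]^d,\qquad \mathcal U=\{u\in\mathbb R^d:|u|_2\le1\},\qquad v(u,\theta)=u\cdot\theta .
\tag{1.2}
$$
In econometrics this is the random coefficients model of binary choice [10, 14]. We write $R^*(T,d)$ for its minimax regret, that is, the infimum over pricing policies of the supremum of $R_T$ over all $D$ and all ways of choosing the contexts.

For a general valuation, let $N(\alpha)$ be the least number of measurable cells into which $\Theta$ can be divided so that each cell has a representative $\theta'$ with
$$
\sup_{u\in\mathcal U}|v(u,\theta)-v(u,\theta')|\le\alpha\quad\text{for all $\theta$ in the cell}.
\tag{1.3}
$$
Throughout, $\lesssim$ and $\gtrsim$ hide absolute constants, and $\tilde O$ also hides logarithmic factors.

### 1.2 Prior Results

Without contexts, Kleinberg and Leighton [15] showed that the optimal regret for an arbitrary distribution of valuations is $T^{2/3}$ up to logarithms. With contexts but a single buyer type, the regret is $O(d\log\log T+d\log d)$ [16].

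A large literature treats valuations $u\cdot\theta^*+\xi$, where $\theta^*$ is fixed and the noise $\xi$ has an unknown law. This is the case of (1.2) in which only an intercept is random. Xu and Wang [21] obtained regret $\tilde O(T^{3/4})$ for general noise. Tullii, Gaucher, Merlis and Perchet [20] obtained $\tilde O(T^{2/3})$ when the noise has a Lipschitz distribution function, and sharp rates under higher smoothness are given in [11]. These methods rely on the demand curves of different contexts being translates of one curve, which fails once a slope is random.

The closest work is that of Lykouris, Nietert, Okoroafor, Podimata and Zimmert [17], who introduced contextual pricing with heterogeneous buyers. When $D$ has $K_\star$ atoms they prove
$$
R_T=\tilde O\big(K_\star\sqrt{dT}\big),
\tag{1.4}
$$
and they show that the dependence on $d$ and $T$ is tight. The bound (1.4) is vacuous when $K_\star\ge\sqrt{T/d}$, and in particular for every continuous population.

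One can also apply general-purpose methods. Treating the demand as an arbitrary smooth function of the context gives exponents which tend to one as $d$ grows [7]. It is better to use the fact that $S_D$ lies in the convex hull of a class of threshold functions. With prices on a grid, a routine calculation then leads to the rate $T^{5/6}$ for the reduction to regression in [8], and to $T^{4/5}$ for EXP4 [2] run on a cover of the hull. To our knowledge, the correct exponent between $2/3$ and $4/5$ has not been determined for any $d\geq 2$.

### 1.3 Main Results

We determine $R^*(T,d)$ up to logarithmic factors. For $d\ge2$ and $T\ge3$ with $T\ge d\log^2T$, we prove
$$
d^{1/4}T^{3/4}(\log T)^{-1/2}\;\lesssim\;R^*(T,d)\;\lesssim\;d^{1/4}T^{3/4}(\log T)^{7/4}.
\tag{1.5}
$$
So a second random coefficient raises the exponent from $2/3$ to $3/4$, and further random coefficients do not raise it again. Up to logarithms, the upper bound improves on (1.4) as soon as $K_\star>(T/d)^{1/4}$.

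The upper bound does not use linearity. For any valuation and any $N\ge\max\{3,N(T^{-1/2})\}$, we give a policy with
$$
R_T\lesssim(\log N)^{1/4}\,T^{3/4}(\log T)^{3/2}.
\tag{1.6}
$$
The policy is a finite procedure, but it is not computationally efficient.

The key idea is to approximate revenue *differences*, separately at each price scale. Raising a price by at most $w$ gains at most $w$ from any buyer. After a shift by $w$, the difference between the two revenues is therefore a non-negative function of the type. If the two prices are about equally good, this function has mean of order $w$, and small means are cheap to describe. We show that about $w\Delta^{-2}\log N$ bits describe all such differences to accuracy $\Delta$.

On the other hand, a knockout tournament among the prices makes about $1/w$ comparisons at scale $w$, so sampling one of them at random has variance of order $1/w$. Regret is governed by the product of description length and variance, and this product does not depend on $w$. A single cover would instead multiply the largest description length by the largest variance.

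Several ingredients come from earlier work.

- Bounding the entropy of a convex hull through a telescoping decomposition of its generators is the method of Ball and Pajor [3] and of Siegel and Xu [19].
- Covers built from mistake bounds appear in [4, 22], and the relative entropy argument for linear queries is as in [13].
- We choose forecasts by Hart's minimax argument for calibration (see [9], and [12] for its use against many tests). We also use inverse gap weighting [1, 8] and the Prod update [6].
- A different form of chaining under partial feedback is developed in [5].
- Our lower bound uses ridge functions with vanishing moments in separated directions. This device is due to Makovoz [18] and Siegel and Xu [19]. We combine it with the equal-revenue construction of [15].

Section 2 constructs sequential covers of a convex hull with a relative error guarantee. In Section 3 we introduce one-sided Lipschitz dictionaries, describe the algorithm and prove the upper bounds. Section 4 contains the lower bound, and Section 5 lists some remaining questions.

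## 2 Multiplicative Updates and Relative Approximation of Mixtures

In this section $\Theta$ is a finite set with at most $N$ elements. For a distribution $q$ on $\Theta$ and a function $\psi$ we write $q\psi=\sum_\theta q(\theta)\psi(\theta)$. We measure errors after taking square roots, so that small means are approximated more accurately than large ones.

**Lemma 1.** *Let $\mu,q$ be distributions on $\Theta$, where $q$ has full support. Let $\psi:\Theta\to[0,1]$ and $\kappa>0$ satisfy $|\sqrt{\mu\psi}-\sqrt{q\psi}|>\kappa$. Put*
$$
\beta=\pm\frac{\kappa}{\sqrt{q\psi}},\qquad q'(\theta)=q(\theta)\,\frac{1+\beta\psi(\theta)}{1+\beta\, q\psi},
\tag{2.1}
$$
*where the sign is that of $\mu\psi-q\psi$. Then $q\psi>0$, $\beta>-1$, the distribution $q'$ has full support, and*
$$
\mathrm{KL}(\mu\|q')\le \mathrm{KL}(\mu\|q)-\kappa^2 .
$$

*Proof.* Write $a=\mu\psi$ and $b=q\psi$. If $b=0$, then $\psi\equiv0$ and $a=0$, contrary to the hypothesis. If the sign is negative, then $\sqrt b>\kappa$. So $\beta>-1$ in both cases, and $q'$ has full support.

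The function $x\mapsto\log(1+\beta x)$ is concave on $[0,1]$ and vanishes at $0$. Hence
$$
\mathrm{KL}(\mu\|q)-\mathrm{KL}(\mu\|q')=\mu\big[\log(1+\beta\psi)\big]-\log(1+\beta b)\ge a\log(1+\beta)-\beta b .
$$
By hypothesis, $a-b(1+\beta)^2=a-(\sqrt b\pm\kappa)^2$ has the same sign as $\log(1+\beta)$. Using $\log(1+\beta)\ge\beta/(1+\beta)$, we obtain
$$
a\log(1+\beta)-\beta b\ \ge\ b(1+\beta)^2\log(1+\beta)-\beta b\ \ge\ b\beta^2=\kappa^2 .\qquad\square
$$

Suppose now that in each round $t\le T$ we are shown $m$ functions $\psi_{t,1},\dots,\psi_{t,m}:\Theta\to[0,1]$. An *expert* is a deterministic rule which, in round $t$, outputs a distribution $q_t$ depending only on the functions shown in rounds $1,\dots,t$.

**Theorem 1.** *For every $\kappa>0$ there is a finite set $\mathcal E$ of experts with*
$$
\log|\mathcal E|\le\kappa^{-2}\log N\,\log(2mT+1)
$$
*and the following property. For every sequence of functions and every distribution $\mu$, some expert in $\mathcal E$ satisfies*
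$$
\big|\sqrt{q_t\psi_{t,l}}-\sqrt{\mu\psi_{t,l}}\big|\le\kappa\qquad\text{for all }t\le T,\ l\le m .
\tag{2.2}
$$

*Proof.* Let $M=\lfloor\kappa^{-2}\log N\rfloor$. We associate an expert with each list of at most $M$ instructions of the form $(t,l,\pm)$. There are at most $(2mT+1)^M$ such lists.

The expert starts from the uniform distribution. In round $t$ it goes through the instructions labelled $t$ in order, and applies (2.1) with $\psi=\psi_{t,l}$ and the indicated sign. It skips an instruction if $q\psi=0$ or $\beta\le-1$. It then outputs its current distribution.

Given the functions and $\mu$, we build a list greedily. In round $t$, as long as (2.2) fails for some $l$, we apply Lemma 1 and record the instruction. The relative entropy starts at no more than $\log N$, remains non-negative, and drops by at least $\kappa^2$ at each step. So at most $M$ instructions are recorded, and the corresponding expert satisfies (2.2). $\square$

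## 3 One-sided Lipschitz Dictionaries

Our upper bound uses only one property of posted prices, which we now isolate. Let $K=2^L$ with $L\ge1$, and call the elements of $\{0,\dots,K-1\}$ *arms*.

**Definition 1.** A *one-sided Lipschitz dictionary* is a family of vectors $h(\theta)\in[0,1]^K$, $\theta\in\Theta$, such that
$$
h(\theta,i')\le h(\theta,i)+\frac{i'-i}{K}\qquad\text{for all $\theta$ and all }i<i' .
\tag{3.1}
$$
For a distribution $q$ on $\Theta$ we write $h(q)=\mathbb E_{\theta\sim q}h(\theta)$.

In pricing, arm $i$ will mean posting a price drawn uniformly from $[i/K,(i+1)/K]$. The expected revenue from a buyer with valuation $v$ is then
$$
H_i(v)=K\int_{i/K}^{(i+1)/K}p\,\mathbf 1\{p\le v\}\,dp .
$$

**Lemma 2.** *Each $H_i$ is $K$-Lipschitz. For every context $u$, the dictionary $h(\theta,i)=H_i(v(u,\theta))$ is one-sided Lipschitz, and*
$$
\sup_{p\in[0,1]}p\,S_D(u,p)\le\max_i h(D,i)+2/K .
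\tag{3.2}
$$

*Proof.* The first claim holds because the integrand is at most one. For $w\ge0$ we have $(p+w)\mathbf 1\{p+w\le v\}\le p\mathbf 1\{p\le v\}+w$. Averaging this with $w=(i'-i)/K$ gives (3.1).

For (3.2), prices $p<1/K$ earn less than $1/K$. Otherwise choose the arm $i$ with $(i+1)/K\le p<(i+2)/K$. Every price posted by this arm lies in $[p-2/K,\,p]$, so $h(D,i)\ge pS_D(u,p)-2/K$. $\square$

We consider the following bandit problem, in which $\Theta$ is finite. In round $t$ the environment chooses, depending on the past, a one-sided Lipschitz dictionary $h_t$ and a vector $r_t\in[0,1]^K$. The learner sees $h_t$ but not $r_t$. It selects an arm $i_t$, possibly at random, and observes a reward $Y_t\in[0,1]$. The conditional mean of $Y_t$, given everything before it, is $r_t(i_t)$.

**Theorem 2.** *Suppose that $|\Theta|\le N$. There is a learner such that, for every environment and every fixed distribution $\mu$ on $\Theta$,*
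$$
\mathbb E\sum_{t=1}^T\Big(\max_i r_t(i)-r_t(i_t)\Big)\le\frac{4T}{K}+2^{19}L^5K^3\log N\,\log(K^2T)+24L\,\mathbb E\sum_{t=1}^T\epsilon_t ,
\tag{3.3}
$$
*where $\epsilon_t=\|r_t-h_t(\mu)\|_\infty$.*

The learner knows neither $\mu$ nor the errors $\epsilon_t$, and misspecification is amplified only by a factor of order $\log K$. We first deduce the upper bounds stated in the introduction.

**Theorem 3.** *Let $T\ge3$ and $N\ge\max\{3,N(T^{-1/2})\}$. There is a pricing policy which satisfies (1.6) for every $D$ and every adaptive choice of contexts. In particular, for every $d\ge1$,*
$$
R^*(T,d)\lesssim d^{1/4}T^{3/4}(\log T)^{7/4}.
$$

*Proof.* Put $K_0=\big(T/(\log N\log^6T)\big)^{1/4}$, so that (1.6) reads $R_T\lesssim T/K_0$. If $K_0<2$, this follows from $R_T\le T$. Otherwise choose $K=2^L$ with $K\le K_0<2K$.

We run the learner of Theorem 2 on the representatives in (1.3) for $\alpha=T^{-1/2}$, with $h_t(\theta,i)=H_i(v(u_t,\theta))$. The reward $Y_t$ is the revenue received, so $r_t(i)=\mathbb E_{\theta\sim D}H_i(v(u_t,\theta))$. Let $\mu$ give each representative the $D$-mass of its cell. Lemma 2 shows that $\epsilon_t\le KT^{-1/2}$. By (3.2) and (3.3),
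$$
R_T\le \frac{6T}{K}+2^{19}L^5K^3\log N\,\log(K^2T)+24LK\sqrt T .
$$
Since $K\le T^{1/4}$ and $L\le\log T$, each of the three terms is $\lesssim T/K_0$.

In the linear model we may assume $d\le T$, since otherwise the claim follows from $R_T\le T$. Dividing $[-1,1]^d$ into $\lceil\sqrt{dT}\rceil^d$ equal cubes shows that we can take $N=T^d$. $\square$

The rest of this section proves Theorem 2. We fix
$$
c=\frac1{16L},\qquad\Delta=\frac cK .
\tag{3.4}
$$

### 3.1 Covers for reward differences

For $1\le j\le L$ let $w_j=2^{1-j}$. The next lemma shows that differences between nearby arms have much smaller covers than the rewards themselves.

**Lemma 3.** *For each $1\le j\le L$ there is a set $\mathcal E_j$ of experts, each mapping $h_1,\dots,h_t$ to a distribution $q_t$, with*
$$
\log|\mathcal E_j|\le w_j\Delta^{-2}\log N\,\log(K^2T)
\tag{3.5}
$$
*and the following property. For every sequence of one-sided Lipschitz dictionaries and every $\mu$, there is an expert in $\mathcal E_j$ such that, for all $t$ and all arms with $|i-i'|\le w_jK$,*
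$$
|\hat z-z|\le4\Delta+c|z|,\qquad\text{where}\quad z=h_t(\mu,i)-h_t(\mu,i'),\quad \hat z=h_t(q_t,i)-h_t(q_t,i').
\tag{3.6}
$$

*Proof.* The case $i=i'$ is trivial, and by symmetry it suffices to treat $i<i'$. By (3.1), the functions
$$
\psi(\theta)=\tfrac12\big(h_t(\theta,i)-h_t(\theta,i')+w_j\big),\qquad 0<i'-i\le w_jK,
$$
take values in $[0,1]$. There are at most $K(K-1)/2$ of them in each round. Theorem 1 with $\kappa^2=\Delta^2/w_j$ gives a set satisfying (3.5).

For the expert satisfying (2.2), we use $\mu\psi=(z+w_j)/2$ to get
$$
|\hat z-z|=2|q_t\psi-\mu\psi|\le2\kappa\big(2\sqrt{\mu\psi}+\kappa\big)\le2\sqrt2\,\kappa\sqrt{w_j}+2\sqrt2\,\kappa\sqrt{|z|}+2\kappa^2 .
$$
Since $w_j\ge2/K$, we have $\kappa^2\le c\Delta/2$. The first term on the right equals $2\sqrt2\Delta$. The second is at most $c|z|+2\kappa^2/c\le c|z|+\Delta$. The third is at most $\Delta/16$. Adding these gives (3.6). $\square$

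### 3.2 The algorithm

In each round the learner draws a forecast $y$ of the vector $r_t$. This forecast defines a knockout tournament among the arms. Each expert in $\mathcal E_j$ bets on the error of the forecast in one comparison at level $j$, and the learner tests at most one comparison. The forecast is drawn in such a way that the experts, taken together, can expect almost no profit.

**Forecasts and comparisons.** Let $\mathcal Y=\{0,\Delta,2\Delta,\dots,1\}^K$. For $0\le j\le L$, let $\mathcal B_j$ be the partition of the arms into $2^j$ consecutive blocks of equal size. For $B\in\mathcal B_j$ with $j\ge1$, let $B^+\in\mathcal B_{j-1}$ be the block containing $B$. Note that $B^+$ has $w_jK$ arms.

Fix $y\in\mathcal Y$. The *leader* $a(B)$ is the first arm in $B$ which maximizes $y$ over $B$, and $a_0$ is the leader of the set of all arms. We define
$$
g(i)=y(a_0)-y(i),\qquad g_B=g(a(B)),\qquad \partial_Bx=x(a(B))-x(a(B^+))\quad(x\in\mathbb R^K).
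$$
All of these depend on $y$. Directly from the definitions,
$$
0\le g_{B^+}\le g_B\le g(i)\le 1\quad\text{for }i\in B,\qquad |\partial_By|\le g_B .
\tag{3.7}
$$

**Bets.** Let $e\in\mathcal E_j$ be an expert whose output in round $t$ is $q$. Its bet against the forecast $y$ is a pair $(B_e,\sigma_e)\in\mathcal B_j\times\{\pm1\}$ which maximizes
$$
\sigma\,\partial_B\big(h_t(q)-y\big)-3c\,g_B ,
\tag{3.8}
$$
with ties broken by a fixed rule. We regard the sets $\mathcal E_j$ as disjoint. Each expert has a weight $W_t(e)$, where $W_1(e)=1$. For $e\in\mathcal E_j$ we put $\rho_t(e)=W_t(e)/\sum_{e'\in\mathcal E_j}W_t(e')$. If the true mean vector is $r$, the combined profit of the experts is
$$
F_t(y,r)=\sum_{j=1}^L\sum_{e\in\mathcal E_j}\rho_t(e)\,\sigma_e\,\partial_{B_e}(r-y).
$$

**Lemma 4.** *There is a distribution $\lambda_t$ on $\mathcal Y$, determined by the information available to the learner, such that $\mathbb E_{y\sim\lambda_t}F_t(y,r)\le L\Delta$ for all $r\in[0,1]^K$.*

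*Proof.* The set $\mathcal Y$ is finite and $F_t(y,\cdot)$ is affine for each $y$. By the minimax theorem it suffices to find, for each $r$, a forecast $y$ with $F_t(y,r)\le L\Delta$. Choose $y$ with $\|r-y\|_\infty\le\Delta/2$. Then $|\partial_B(r-y)|\le\Delta$ for every $B$, and the weights $\rho_t$ sum to one at each level. $\square$

**Round $t$.** After seeing $h_t$, the learner proceeds as follows.

1. Draw $y=y_t$ from $\lambda_t$. For $1\le j\le L$ and $B\in\mathcal B_j$ put
$$
\pi_B=\frac1{L\,2^j(1+Kg_B)} .
$$
These numbers sum to at most one.

2. Select at most one block, choosing $B$ with probability $\pi_B$. If no block is selected, play $a_0$. If $B$ is selected, draw a fair sign $\zeta$, and play $a(B)$ if $\zeta=1$ and $a(B^+)$ if $\zeta=-1$.

3. Observe $Y_t$. Put $Z_B=2\zeta\,(Y_t-y(i_t))/\pi_B$ for the selected block, and $Z_B=0$ for all other blocks.

4. For each $j$ and each $e\in\mathcal E_j$, set
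$$
W_{t+1}(e)=W_t(e)\big(1+\eta_j\sigma_eZ_{B_e}\big),\qquad\eta_j=\frac{\Delta}{8L\,2^j}.
$$

Let $\mathbb E_t$ denote the conditional expectation given everything up to and including the draw of $y_t$. For $B\in\mathcal B_j$ we have $|Z_B|\le2/\pi_B$, $\mathbb E_tZ_B^2\le4/\pi_B$ and $8\eta_j/\pi_B=\Delta+cg_B$. It follows that
$$
\mathbb E_tZ_B=\partial_B(r_t-y_t),\qquad 2\eta_j\,\mathbb E_tZ_B^2\le\Delta+cg_B,\qquad|\eta_jZ_B|\le\tfrac12 .
\tag{3.9}
$$
In particular, the weights remain positive. By (3.7) we also have
$$
\mathbb E_t\,g(i_t)\le\sum_{j=1}^L\sum_{B\in\mathcal B_j}\pi_Bg_B\le\frac1K .
\tag{3.10}
$$

### 3.3 Regret bounds for one-sided Lipschitz dictionaries

We define the *net gain* of expert $e$ in round $t$ by
$$
G_t(e)=\sigma_e\,\partial_{B_e}(r_t-y_t)-\Delta-c\,g_{B_e}.
$$
Two lemmas are needed. The first shows that the experts cannot accumulate a large net gain. The second shows that an accurate expert has a large net gain whenever the forecast is inaccurate at its level.

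**Lemma 5.** *We have*
$$
\mathbb E\sum_{j=1}^L\max_{e\in\mathcal E_j}\sum_{t=1}^TG_t(e)\le L\Delta T+2\sum_{j=1}^L\frac{\log|\mathcal E_j|}{\eta_j}.
$$

*Proof.* Fix $j$ and $e\in\mathcal E_j$. For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. So (3.9) gives
$$
\mathbb E_t\frac{W_t(e)}{W_{t+1}(e)}\le1-\eta_jG_t(e)\le\exp\big(-\eta_jG_t(e)\big).
$$
Since $G_t(e)$ is determined once $y_t$ is drawn, it follows that
$$
U(e)=\frac{\exp\big(\eta_j\sum_{t=1}^TG_t(e)\big)}{W_{T+1}(e)}
$$
has expectation at most one. For every realization,
$$
\eta_j\max_{e\in\mathcal E_j}\sum_{t=1}^TG_t(e)\le\log\sum_{e\in\mathcal E_j}U(e)+\log\sum_{e\in\mathcal E_j}W_{T+1}(e).
$$
By Jensen's inequality the first term on the right has expectation at most $\log|\mathcal E_j|$. By the update rule, the second term equals
$$
\log|\mathcal E_j|+\sum_{t=1}^T\log\Big(1+\eta_j\sum_{e\in\mathcal E_j}\rho_t(e)\sigma_eZ_{B_e}\Big)\le\log|\mathcal E_j|+\eta_j\sum_{t=1}^T\sum_{e\in\mathcal E_j}\rho_t(e)\sigma_eZ_{B_e}.
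$$
We now divide by $\eta_j$, sum over $j$ and take expectations. By (3.9), the terms involving $Z$ contribute $\sum_t\mathbb EF_t(y_t,r_t)$. The vector $r_t$ is fixed before $y_t$ is drawn, so Lemma 4 bounds this sum by $L\Delta T$. $\square$

**Lemma 6.** *Suppose that $e\in\mathcal E_j$ satisfies (3.6) in round $t$, and put $A=G_t(e)+9\Delta+6\epsilon_t$. Then*
$$
|\partial_B(r_t-y_t)|\le2A+\frac{g_B}{2L}\qquad\text{for all }B\in\mathcal B_j .
\tag{3.11}
$$

*Proof.* Let $q$ be the output of $e$, and write
$$
x_B=\partial_B(r_t-y_t),\qquad\hat x_B=\partial_B(h_t(q)-y_t),\qquad\xi=4\Delta+3\epsilon_t .
$$
Both arms in the definition of $\partial_B$ lie in $B^+$, so (3.6) applies to them. By (3.7) we have $|\partial_Bh_t(\mu)|\le|x_B|+g_B+2\epsilon_t$. Since $c\le1/16$, we get
$$
|\hat x_B-x_B|\le4\Delta+c|\partial_Bh_t(\mu)|+2\epsilon_t\le\xi+cg_B+\tfrac1{16}|x_B| .
$$
Combining this with $|x_B|\le|\hat x_B|+|\hat x_B-x_B|$ yields
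$$
15|x_B|\le16\big(|\hat x_B|+\xi+cg_B\big),\qquad15|\hat x_B-x_B|\le|\hat x_B|+16(\xi+cg_B).
\tag{3.12}
$$

Let $V=\max_{B\in\mathcal B_j}(|\hat x_B|-3cg_B)$ be the maximum in (3.8). The block containing $a_0$ has $g_B=0$, so $V\ge0$. For the block $B=B_e$ we have $\sigma_e\hat x_B=|\hat x_B|=V+3cg_B$. The second inequality in (3.12) then gives
$$
15\,\sigma_ex_{B_e}\ge14|\hat x_{B_e}|-16(\xi+cg_{B_e})=14V+26\,cg_{B_e}-16\xi .
$$
Hence $15G_t(e)\ge14V-16\xi-15\Delta$. Since $A=G_t(e)+2\xi+\Delta$, this says that $15A\ge14(V+\xi)\ge0$.

For an arbitrary $B\in\mathcal B_j$ we have $|\hat x_B|\le V+3cg_B$. The first inequality in (3.12) therefore gives
$$
|x_B|\le\tfrac{16}{15}\big(V+\xi+4cg_B\big)\le\tfrac87A+\tfrac{64}{15}cg_B\le2A+8cg_B ,
$$
and $8c=1/(2L)$. $\square$

*Proof of Theorem 2.* For the realized sequence $h_1,\dots,h_T$, let $e_j\in\mathcal E_j$ be an expert provided by Lemma 3. These experts are random, which is why Lemma 5 has the maximum inside the expectation. Put
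$$
A_t=\sum_{j=1}^L\big(G_t(e_j)+9\Delta+6\epsilon_t\big).
$$

Fix a round $t$ and an arm $i$, and let $B_j\in\mathcal B_j$ be the block containing $i$. Since $B_L=\{i\}$, the comparisons telescope:
$$
\sum_{j=1}^L\partial_{B_j}(r_t-y_t)=r_t(i)-r_t(a_0)+g(i).
$$
By Lemma 6 and the inequality $g_{B_j}\le g(i)$,
$$
|r_t(i)-r_t(a_0)+g(i)|\le2A_t+\tfrac12g(i).
$$
Applying this to a best arm gives $\max_ir_t(i)-r_t(a_0)\le2A_t$. Applying it to $i_t$ gives $r_t(a_0)-r_t(i_t)\le2A_t+\frac32g(i_t)$. So the regret in round $t$ is at most $4A_t+\frac32g(i_t)$.

By Lemma 5 and (3.10), the total expected regret is at most
$$
40L\Delta T+\frac{3T}{2K}+8\sum_{j=1}^L\frac{\log|\mathcal E_j|}{\eta_j}+24L\,\mathbb E\sum_{t=1}^T\epsilon_t .
$$
The first two terms add up to $4T/K$. Finally, (3.5) gives
$$
\frac{\log|\mathcal E_j|}{\eta_j}\le\frac{2^{1-j}}{\Delta^2}\cdot\frac{8L\,2^j}{\Delta}\,\log N\,\log(K^2T)=\frac{16L}{\Delta^3}\log N\,\log(K^2T),
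$$
which does not depend on $j$. Substituting $\Delta^{-1}=16LK$ yields (3.3). $\square$

## 4 Lower Bounds for Linear Valuations

We now show that Theorem 3 is sharp in both $T$ and $d$, even for regular populations and contexts which are fixed in advance.

**Theorem 4.** *Let $d\ge2$, $T\ge3$ and $T\ge d\log^2T$. There is a fixed sequence of unit contexts such that, for every pricing policy, some distribution $D$ on $[0,1]^d$ gives*
$$
R_T\gtrsim d^{1/4}T^{3/4}(\log T)^{-1/2}.
$$
*All valuations which occur lie in $[0,1]$. Under $D$, the coordinate pairs $(\theta_1,\theta_2),(\theta_3,\theta_4),\dots$ are independent. Each pair is supported on a fixed trapezoid inside the unit disc, where its density is bounded above and below by positive absolute constants.*

We start from a planar density whose revenue curve has a flat top in a whole range of directions. In each of $J$ directions we add a ridge function, which hides a bump in the revenue curve at one of about $J$ prices. Because the profile has vanishing moments, each ridge function is almost invisible from the other directions. The bumps can have height about $1/J$, up to a logarithm. Locating all of them then takes about $J^4$ rounds, and each of these rounds costs about $1/J$.

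**The base density.** Let $X=(R,RU)$, where $U$ is uniform on $[0,1]$. The variable $R\in[1,8]$ is independent of $U$ and satisfies
$$
\mathbb P(R\ge r)=\frac1r\quad(1\le r\le4),\qquad\mathbb P(R\ge r)=\frac{8-r}{16}\quad(4\le r\le8).
$$
The density $f_0$ of $X$ is supported on the trapezoid $\{1\le x_1\le8,\ 0\le x_2\le x_1\}$, where it lies in $[1/128,1]$. On the rectangle $\Omega=[3/2,3]\times[0,1]$ we have $f_0(x)=x_1^{-3}\ge1/27$.

For $s\in[0,1/2]$ and $\tau\ge0$, let $S_0(s,\tau)=\mathbb P(X_1+sX_2\ge\tau)$. We have $\mathbb P(R\ge r)\le1/r$ for all $r>0$, with equality on $[1,4]$. Conditioning on $U$ therefore gives
$$
\tau S_0(s,\tau)\le1+s/2,\qquad\text{with equality for }\tau\in[3/2,4].
\tag{4.1}
$$

**The ridge functions.** Fix $\Phi\in C_c^\infty((-1,1))$ with $\Phi''(0)=1$, and $\chi\in C_c^\infty((0,1))$ with $\int\chi=1$. Fix an integer $Q\ge4$ with $Q^2\ge20\|\Phi\|_\infty\|\chi''\|_1$. Given an integer $J\ge1$, we use in this section the notation
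$$
K=QJ,\qquad\delta=\frac1{2K},\qquad s_j=\frac j{2J}\quad(1\le j\le J),\qquad\tau_i=2+(2i-1)\delta\quad(1\le i\le K).
$$
The intervals $I_i=(\tau_i-\delta,\tau_i+\delta)$ are disjoint subsets of $[2,3]$. For a height $\gamma>0$ we define
$$
\varphi_{j,i}(x)=-\frac\gamma\delta\,\Phi'''\Big(\frac{x_1+s_jx_2-\tau_i}{\delta}\Big)\chi(x_2),\qquad
\Gamma_{j,i}(s,\tau)=\int_{\{x_1+sx_2\ge\tau\}}\varphi_{j,i}(x)\,dx .
$$
Each $\varphi_{j,i}$ is supported in $\Omega$ and has integral zero. Adding it to the density changes the demand by $\Gamma_{j,i}$.

**Lemma 7.** *For $s\in[0,1/2]$, the function $\Gamma_{j,i}(s,\cdot)$ vanishes outside $[3/2,7/2]$. Moreover, for all $\tau$ and all $j'\ne j$,*
$$
\Gamma_{j,i}(s_j,\tau)=\gamma\,\Phi''\Big(\frac{\tau-\tau_i}\delta\Big),\qquad
\sum_{i=1}^K|\Gamma_{j,i}(s_{j'},\tau)|\le\frac{\gamma}{20(j-j')^2}.
\tag{4.2}
$$

*Proof.* Integrating in $x_1$, we get
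$$
\Gamma_{j,i}(s,\tau)=\gamma\int_0^1\Phi''\Big(\frac{\tau-\tau_i-(s-s_j)x_2}{\delta}\Big)\chi(x_2)\,dx_2 .
$$
Since $I_i\subset[2,3]$ and $|s-s_j|\le1/2$, the first claim follows. Setting $s=s_j$ gives the identity in (4.2).

For $s=s_{j'}$ we have $(s-s_j)/\delta=Q(j'-j)$. Two integrations by parts give
$$
\Gamma_{j,i}(s_{j'},\tau)=\frac{\gamma}{Q^2(j-j')^2}\int_0^1\Phi\Big(\frac{\tau-\tau_i-(s_{j'}-s_j)x_2}{\delta}\Big)\chi''(x_2)\,dx_2 .
$$
For each $x_2$, the integrand is non-zero for at most one $i$. Summing absolute values over $i$ and using the choice of $Q$ proves the inequality. $\square$

*Proof of Theorem 4.* Put $m=\lfloor d/2\rfloor$ and
$$
J=\Big\lceil\Big(\frac{T}{m\log^2T}\Big)^{1/4}\Big\rceil,\qquad n=\Big\lfloor\frac T{mJ}\Big\rfloor,\qquad\gamma=\frac{c_0}{J\log T},
$$
where $c_0>0$ is a sufficiently small absolute constant. Our assumptions give $T/m\ge2\log^2T\ge2$. It follows that $mJ\le T$, and that
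$$
mJn\ge T/2,\qquad n\gamma^2\le c_0^2J,\qquad\gamma\ge\frac{c_0}{2}\Big(\frac mT\Big)^{1/4}(\log T)^{-1/2}.
\tag{4.3}
$$

For $b\le m$ and $j\le J$, let $u_{b,j}$ be the unit vector which equals $(1,s_j)/\sqrt{1+s_j^2}$ in the $b$-th pair of coordinates and vanishes elsewhere. We present each of these contexts $n$ times, in a fixed order. Any remaining rounds use $u_{1,1}$. They contribute non-negative regret, and we ignore them.

For an array $\omega\in\{1,\dots,K\}^{m\times J}$, put
$$
f_{\omega,b}=f_0+\sum_{j=1}^J\varphi_{j,\omega_{b,j}} .
$$
We call $\omega$ *admissible* if $|f_{\omega,b}-f_0|\le f_0/2$ for every $b$. In this case each $f_{\omega,b}$ is a probability density, and we define $D_\omega$ as follows. The coordinate pairs are independent, and the $b$-th pair is $1/12$ times a sample from $f_{\omega,b}$. If $d$ is odd, the last coordinate is independent and uniform on $[0,1]$. Since $8\sqrt2<12$, the distribution $D_\omega$ has the properties stated in the theorem.

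In context $u_{b,j}$ we describe a price $p$ by its threshold $\tau=12\sqrt{1+s_j^2}\,p$. The probability of a sale under $D_\omega$ is
$$
S_\omega(b,j,\tau)=S_0(s_j,\tau)+\sum_{j'=1}^J\Gamma_{j',\omega_{b,j'}}(s_j,\tau).
\tag{4.4}
$$

*Most arrays are admissible.* Let $\omega$ be uniformly random. Divide $\Omega$ into $6K^2$ squares of side $\delta$. On a given square, $x_1+s_jx_2$ ranges over an interval of length at most $3\delta/2$, which meets at most two of the $I_i$. So $\varphi_{j,\omega_{b,j}}$ is non-zero somewhere on the square with probability at most $2/K$, independently over $j$. For fixed $b$, the probability that this happens for $\ell$ or more indices $j$ is at most $(2J/K)^\ell\le2^{-\ell}$.

We take $\ell=\lceil\log_2(24mK^2)\rceil$, which is $\lesssim\log T$ because $mK^2\le Q^2T^2$. By a union bound over the squares and over $b$, with probability at least $3/4$,
$$
\max_b\|f_{\omega,b}-f_0\|_\infty\le\ell\,\frac\gamma\delta\,\|\Phi'''\|_\infty\|\chi\|_\infty=\frac{2Qc_0\,\ell}{\log T}\|\Phi'''\|_\infty\|\chi\|_\infty\lesssim c_0 .
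$$
For small $c_0$ the left side is at most $1/54$. The perturbations are supported in $\Omega$, where $f_0\ge1/27$, so $\omega$ is then admissible.

*Missing the bump is costly.* By Lemma 7, the terms with $j'\ne j$ in (4.4) have total absolute value at most $\frac{\pi^2}{60}\gamma<\gamma/6$, and they vanish for $\tau>7/2$. Let $i=\omega_{b,j}$. By (4.1) and (4.2),
$$
\tau_iS_\omega(b,j,\tau_i)\ge1+\frac{s_j}2+\frac53\gamma,\qquad
\tau S_\omega(b,j,\tau)\le1+\frac{s_j}2+\frac7{12}\gamma\quad\text{for }\tau\notin I_i .
$$
We call a round with context $u_{b,j}$ a *miss* if its threshold lies outside $I_{\omega_{b,j}}$. Since $12\sqrt{1+s_j^2}\le14$, each miss adds at least $\gamma/14$ to the regret when $\omega$ is admissible.

*Every policy often misses.* We now also allow entries $\omega_{b,j}=0$, with the convention $\Gamma_{j,0}=0$. For $\tau\notin[3/2,7/2]$ we have $S_\omega=S_0$. For $\tau\in[3/2,7/2]$ we have $S_0\in[2/7,5/6]$ by (4.1), and $|S_\omega-S_0|\le(\|\Phi''\|_\infty+1)\gamma$ by Lemma 7. For small $c_0$ it follows that $S_\omega\in[1/4,7/8]$ on this interval. So (4.4) defines Bernoulli feedback for *every* array, admissible or not, and we may run the policy on that feedback.

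Fix $(b,j)$ and all entries of $\omega$ other than $\omega_{b,j}$. For $0\le i\le K$, let $\mathbb P_i$ be the law of the interaction when $\omega_{b,j}=i$. The relative entropy between Bernoulli laws with means $x,x'\in[1/4,7/8]$ is at most $(x-x')^2/(x'(1-x'))\le10(x-x')^2$. Only the contexts $u_{b,j'}$ with $j'\le J$ distinguish the laws $\mathbb P_i$, and each occurs $n$ times. The chain rule and Lemma 7 give
$$
\sum_{i=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le10\,n\sum_{j'=1}^J\sup_\tau\sum_{i=1}^K\Gamma_{j,i}(s_{j'},\tau)^2\le10\big(\|\Phi''\|_\infty^2+1\big)n\gamma^2 .
$$
By (4.3), the right side is at most $K/8$ for small $c_0$. Pinsker's inequality and Jensen's inequality then give $\frac1K\sum_{i=1}^K\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le1/4$.

Let $M_i$ be the number of rounds with context $u_{b,j}$ and threshold in $I_i$. Since $\sum_iM_i\le n$ and $K\ge4$,
$$
\frac1K\sum_{i=1}^K\mathbb E_{\mathbb P_i}M_i\le\frac1K\sum_{i=1}^K\big(\mathbb E_{\mathbb P_0}M_i+n\,\mathrm{TV}(\mathbb P_0,\mathbb P_i)\big)\le\frac nK+\frac n4\le\frac n2 .
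$$
We average over the other entries and sum over $(b,j)$. This shows that, for uniformly random $\omega\in\{1,\dots,K\}^{m\times J}$, the expected fraction of misses among the $mJn$ rounds is at least $1/2$.

Inadmissible arrays contribute at most $1/4$ to this expectation. Hence there is an admissible $\omega$ for which the expected fraction of misses is at least $1/4$. For $D=D_\omega$, (4.3) gives
$$
R_T\ge\frac{mJn}4\cdot\frac\gamma{14}\gtrsim d^{1/4}T^{3/4}(\log T)^{-1/2}.\qquad\square
$$

When $d=2$, the types in this construction lie in the unit disc. Embedding this case in $\mathbb R^d$ shows that $3/4$ is also the optimal exponent, for every $d\ge2$, when the types are restricted to the Euclidean unit ball.

## 5 Conclusion

We have shown that contextual pricing against an arbitrary population of buyers with linear valuations has minimax regret $d^{1/4}T^{3/4}$, up to logarithmic factors, in every dimension $d\ge2$. The upper bound holds for mixtures of any one-sided Lipschitz reward functions. It rests on the fact that comparisons between nearby prices are numerous but have small covers, while comparisons between distant prices have large covers but are few.

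Three questions remain. First, our algorithm maintains exponentially many experts, and we do not know whether the optimal rate can be attained in time polynomial in $T$, even for $d=2$. Second, the two sides of (1.5) differ by a factor of $(\log T)^{9/4}$. Finally, Theorem 4 shows that a bounded density does not improve the exponent, and it would be interesting to determine how the exponent decreases under higher smoothness of the density.
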